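# Tensor Sylvester equations: The rank of the residual

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Sylvester equations with a rank-one right-hand side, the ADI iteration is a quadrature method whose residual has rank one in every step. We ask how small the residual rank can be kept for tensor equations of order $d\ge3$. Our lower bounds concern iterates whose mode spaces contain no eigenvector of the coefficient matrices, which covers rational Krylov methods before termination. If every step adds independent directions in all modes, as in ADI, the residual has rank at least $s$ after $s$ steps. Without this restriction, a residual of tensor rank $r$ still forces all multilinear ranks of the iterate below $r!$. Sublinear growth is nevertheless possible. For symmetric matrices with spectra in a fixed negative interval, we reach a relative residual $\varepsilon$ with multilinear residual ranks $O((\log\frac1\varepsilon)^{(d-2)/(d-1)})$. For $d=3$ this order is optimal within a class of methods with monomial residual factors.

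## 1. Introduction

We consider the tensor Sylvester equation
$$\mathcal A\mathcal X+b=0,\qquad \mathcal A=\sum_{i=1}^d I\otimes\cdots\otimes A_i\otimes\cdots\otimes I,\qquad b=b_1\otimes\cdots\otimes b_d, \tag{1.1}$$
with large matrices $A_i$. If the $A_i$ are stable, its unique solution is
$$\mathcal X=\int_0^\infty e^{A_1t}b_1\otimes\cdots\otimes e^{A_dt}b_d\,\mathrm dt .$$
Such equations arise from separable differential operators on product domains. An approximation $X$ leaves the residual $\mathcal L(X)=\mathcal AX+b$.

For $d=2$, each step of the low rank ADI iteration raises the rank of $X$ by one, while $\mathcal L(X)$ keeps rank one [13, 18]. Bertram and Faßbender [3] explained this by geometric integration. The factorization of the residual is a quadratic invariant of a system of ODEs, and the Runge-Kutta methods that preserve it reproduce ADI. Rank-one residuals are also available for Riccati equations [4] and for ADI with unequal numbers of left and right shifts [1].

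For $d\ge3$, equation (1.1) can be solved by exponential sums [9] or by projection onto tensor products of polynomial or rational Krylov spaces [12, 6]. The ADI based solvers in [17, 16] work on matrix unfoldings and extract bases from them. These methods control the rank of the iterate. We know of no work that determines how small the rank of the residual can be.

The ODEs of [3] and their invariant exist for every $d$, but the invariant then has degree $d$. No consistent Runge-Kutta method preserves all polynomial invariants of a given degree $d\ge3$, because its stability function would have to be an exponential [10, Sec. IV.3]. That argument concerns residual rank one. A residual of rank five, say, would be just as useful if the rank stayed five throughout the iteration. This leads to our question:

*Is there a convergent low rank method for (1.1), $d\ge3$, whose residual has bounded rank? If not, how fast must this rank grow?*

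Suppose that the mode spaces of the iterates contain no eigenvectors. We show that iterations which append independent directions in every step have a residual rank of at least the number of steps. For Runge-Kutta methods with nonzero weights and independent stages, this determines the multilinear residual ranks up to one. We then show that, however the iterate is formed, the rank of the residual bounds the rank of the iterate, independently of the size of the matrices. So the first question has a negative answer for all rational methods that converge uniformly on a spectral interval.

On the other hand, the vectors from $N$ ADI steps with cyclic parameters can be recombined so that the residual has multilinear ranks $O(N^{1-1/d})$. For symmetric matrices the convergence exponent of ADI is retained up to a factor of eight. A second construction has residual ranks $O(N^{1-1/(d-1)})$. We prove polynomial lower bounds for a class that contains both constructions, and a matching bound for $d=3$ in a smaller class. The exact order of growth for unrestricted methods is not determined here.

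Section 2 fixes notation and recalls the quadrature framework. The lower bounds are derived in Section 3. Section 4 contains the two constructions and relates residual rank to accuracy. Section 5 concludes.

## 2. Preliminaries

We allow $A_i$ to be any linear map on a complex vector space $V_i$. For $X\in V_1\otimes\cdots\otimes V_d$, the *mode space* $U_i(X)\subset V_i$ is spanned by the vectors obtained by applying linear functionals to all other modes. The numbers $\operatorname{rank}_iX=\dim U_i(X)$ are the *multilinear ranks*. The *tensor rank* $\operatorname{rank}X$ is the least number of elementary tensors with sum $X$. It is at least $\operatorname{rank}_iX$. All ranks are exact ranks, and $\|\cdot\|$ is the Euclidean norm.

We call $X$ *admissible* if, for every $i$, the space $U_i(X)$ contains no eigenvector of $A_i$. Equivalently, it contains no nonzero invariant subspace. This holds whenever each $U_i(X)$ lies in a rational Krylov space
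$$q_i(A_i)^{-1}\operatorname{span}\{b_i,A_ib_i,\dots,A_i^{N-1}b_i\}\tag{2.1}$$
with $N$ smaller than the grade of $b_i$, that is, the dimension of $\operatorname{span}\{A_i^jb_i:j\ge0\}$. Indeed, an eigenvector in (2.1) would give a nonzero polynomial of degree at most $N$ that annihilates $b_i$.

Two reductions will be used repeatedly.

*Merging modes.* Let $d\ge3$ and fix two modes. The remaining modes can be regarded as a single mode, on which their Kronecker sum acts. This does not change the two fixed mode spaces and does not increase tensor ranks. It also preserves admissibility. If an eigenvector $Y$ of $A_j\otimes I+I\otimes A'$ lay in the merged mode space, then $(A_j\otimes I)Y=(I\otimes(\lambda I-A'))Y$, so $U_j(Y)\subset U_j(X)$ would be invariant under $A_j$.

*Passing to polynomials.* Let the finite-dimensional space $U$ contain no eigenvector of $A$. The pencil $A-\lambda I\colon U\to U+AU$ has full column rank for all $\lambda$, including $\infty$. Its Kronecker canonical form [8, Ch. XII] therefore has only blocks of size $(\eta+1)\times\eta$. Thus $U$ has a basis of the form $\{A^jv_l:0\le j<\eta_l\}$ such that $\{A^jv_l:0\le j\le\eta_l\}$ is a basis of $U+AU$. Mapping these chains to disjoint runs of consecutive monomials gives an injective linear map
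$$\iota\colon U+AU\to\mathbb C[x],\qquad \iota(Au)=x\,\iota(u)\quad(u\in U).\tag{2.2}$$
Applied in each mode, this turns an admissible $X$ of order three into a polynomial $X(x,y,z)$, and $\mathcal AX$ into $(x+y+z)X$. The ranks of both tensors are unchanged.

### 2.1. Numerical integration

The analogue of the system in [3] is
$$\dot X=h_1\otimes\cdots\otimes h_d,\quad X(0)=0,\qquad \dot h_i=A_ih_i,\quad h_i(0)=b_i .$$
Its solution satisfies $\mathcal L(X(t))=h_1(t)\otimes\cdots\otimes h_d(t)$, since both sides have the same derivative and initial value. An $s$-stage Runge-Kutta step with a matrix $\Lambda_i\in\mathbb C^{s\times s}$ for $h_i$ and weights $\beta\in\mathbb C^s$ for $X$ gives
$$\mathcal H_i=b_i\mathbb 1_s^{\mathsf T}+A_i\mathcal H_i\Lambda_i^{\mathsf T},\qquad X=\sum_{l=1}^s\beta_l\,\mathfrak h_{1l}\otimes\cdots\otimes\mathfrak h_{dl},\tag{2.3}$$
where $\mathfrak h_{il}$ is column $l$ of $\mathcal H_i$. The step size is absorbed in the tableaus, and several steps can be written as one step with more stages. We assume that the stage equations are uniquely solvable. By Cramer's rule, $\mathfrak h_{il}$ lies in (2.1) with $N=s$ and $q_i(x)=\det(I-x\Lambda_i)$.

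More generally, a *rational method* is a finite sum $\chi(x_1,\dots,x_d)$ of products of univariate rational functions. It yields $X=\chi(A_1,\dots,A_d)b$, where $A_i$ acts in mode $i$. The residual is $\Phi(A_1,\dots,A_d)b$ with the *residual function*
$$\Phi=1+(x_1+\dots+x_d)\chi .\tag{2.4}$$
The pair $\chi,\Phi$ is itself an iterate with its residual: take $V_i=\mathbb C(x_i)$, $b_i=1$, and let $A_i$ be multiplication by $x_i$. These maps have no eigenvectors, so $\chi$ is always admissible.

### 2.2. The ADI method

For parameters $\mu_j$ in the open right half-plane $\mathbb C_+$, the ADI recursion in the form of [3] is
$$h_0=b,\qquad \mathfrak h_j=(I-\mu_jA)^{-1}h_{j-1},\qquad h_j=(I+\bar\mu_jA)\mathfrak h_j ,\tag{2.5}$$
where we have dropped the mode index. Hence $\mathfrak h_j=\varphi_j(A)b$ with
$$\varphi_j(x)=\frac1{1-\mu_jx}\prod_{l<j}\frac{1+\bar\mu_lx}{1-\mu_lx}.$$
The $\varphi_j$ are linearly independent, because $\varphi_k/\varphi_j$ vanishes at $-1/\bar\mu_j$ for $k>j$. So $\varphi_1,\dots,\varphi_N$ are a basis of the functions $p(x)/\prod_{l\le N}(1-\mu_lx)$ with $\deg p<N$.

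## 3. Lower bounds for the rank of the residual

Throughout this section $d\ge3$ and $F=\mathcal AX$. Since $\mathcal L(X)=F+b$, each rank of $F$ differs from the corresponding rank of the residual by at most one.

### 3.1. Iterations which append new directions

A step of the low rank ADI iteration adds a term built from new vectors and leaves the earlier terms unchanged. We first consider all iterations of this kind. The added terms may have any rank and may depend on the data in any way.

**Theorem 1.** *Let $X=Y_1+\dots+Y_s$, $s\ge1$, be admissible. Assume that all $Y_l$ are nonzero and that the sum $U_i(Y_1)+\dots+U_i(Y_s)$ is direct for every $i$. Then, for every $i$,*
$$\operatorname{rank}_i\mathcal AX\ge s+1\qquad\text{and}\qquad\operatorname{rank}_i\mathcal L(X)\ge s .$$

*Proof.* Merging modes keeps the sums direct, so we may take $d=3$ and $i=1$. Put $U_{jl}=U_j(Y_l)$. Each $Y_l$ can be isolated from $X$ by a projection in any single mode, so $U_j(X)=U_{j1}\oplus\dots\oplus U_{js}$. Choose a complement $U_{j0}$ of $U_j(X)$ in $V_j$, let $\Pi_{j0},\dots,\Pi_{js}$ be the associated projectors, and set $Y_0=0$. For $l\ge1$ and $k\ge 0$ with $k\ne l$,
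$$(I\otimes\Pi_{2k}\otimes\Pi_{3l})F=(I\otimes\Pi_{2k}A_2\otimes I)Y_l+(I\otimes I\otimes\Pi_{3l}A_3)Y_k .\tag{3.1}$$

By admissibility, no nonempty sum of spaces $U_{2l}$, $l\ge1$, is invariant under $A_2$. We can therefore number the $Y_l$, one after another, so that
$$A_2U_{2l}\not\subset U_{2l}\oplus\dots\oplus U_{2s},\qquad l=1,\dots,s .$$
For each $l$ there is then an index $0\le k<l$ with $\Pi_{2k}A_2U_{2l}\neq\{0\}$. For this $k$ the first term on the right of (3.1) is nonzero.

Applying suitable functionals to modes 2 and 3 of (3.1) gives a vector $v_l\in U_1(F)$ that is the sum of a nonzero vector in $U_{1l}$ and a vector in $U_1(Y_k)$. As $k<l$, the vectors $v_1,\dots,v_s$ are linearly independent. They all lie in $U_1(X)$.

Finally, $(\Pi_{10}\otimes I\otimes I)F=(\Pi_{10}A_1\otimes I\otimes I)X\ne0$, because $U_1(X)$ is not invariant. So $U_1(F)$ also contains a vector outside $U_1(X)$. ∎

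Consider (2.3) with nonzero weights, matrices $\mathcal H_i$ of full column rank, and $s$ smaller than the grades of all $b_i$. Theorem 1 applies, and $U_i(\mathcal L(X))$ lies in (2.1) with $N=s+1$. Hence
$$s\le\operatorname{rank}_i\mathcal L(X)\le s+1\tag{3.2}$$
for every choice of such tableaus. By Section 2.2 this includes the DIRK tableaus of [3], which give residual rank one for Lyapunov equations.

### 3.2. Arbitrary iterates

We now drop all assumptions on how $X$ is assembled. The argument has two steps. A large rank of $X$ forces the slices of $F$ to become dependent on many lines $x+y=\text{const}$, counted with multiplicity. But a nonzero polynomial of small rank cannot vanish on many such lines. The first step uses the determinantal degree count of realization theory, cf. [11, Ch. 6].

**Lemma 2.** *Let $0\ne X\in\mathbb C[x,y,z]$, $N=\operatorname{rank}_3X$, and*
$$(x+y+z)X=\sum_{l=1}^Tf_l(x,y)\,c_l(z)\tag{3.3}$$
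*with polynomials $f_l,c_l$. After renumbering, there are an integer $1\le\rho<T$, polynomials $e_1,\dots,e_\rho\in\mathbb C[x,y]$ and a matrix $P\in\mathbb C[w]^{\rho\times\rho}$ such that*
$$(f_1,\dots,f_\rho)^{\mathsf T}=P(x+y)\,(e_1,\dots,e_\rho)^{\mathsf T},\qquad\deg\det P\ge N .\tag{3.4}$$
*Moreover, $f_1(x,w_0-x),\dots,f_\rho(x,w_0-x)$ are linearly independent for some $w_0\in\mathbb C$.*

*Proof.* Put $w=x+y$ and regard $\mathbb C[x,y]$ as a subset of the $\mathbb C(w)$-vector space $\mathbb C(w)[x]$. Let $\rho\ge1$ be the dimension of the span of the $f_l$ over $\mathbb C(w)$. Setting $z=-w$ in (3.3) gives a nontrivial relation, so $\rho<T$.

Write $X=\sum_{j=1}^Ng_j(x,y)\phi_j(z)$, where both families are linearly independent over $\mathbb C$. Applying functionals dual to the $\phi_j$ to (3.3) gives
$$(wI+H)g=Bf$$
with constant matrices $H,B$. Thus every $g_j$ is a combination of the $f_l$ with coefficients in $\mathbb C(w)$ that vanish at infinity.

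Let $M$ be the $\mathbb C[w]$-module generated by all $f_l$ and $g_j$. It is finitely generated and torsion free, hence free, and its rank is $\rho$. Choose a basis $e_1,\dots,e_\rho$ and write $f=\tilde Pe$ with $\tilde P\in\mathbb C[w]^{T\times\rho}$ of rank $\rho$. Renumber so that the leading $\rho\times\rho$ block $P$ has a nonzero determinant of maximal degree among all $\rho\times\rho$ minors.

Then $f_1,\dots,f_\rho$ are independent over $\mathbb C(w)$. Their matrix of coefficients with respect to $1,x,x^2,\dots$ has rank $\rho$ at all but finitely many $w_0$, which proves the last assertion.

By Cramer's rule, $\tilde PP^{-1}$ is bounded at infinity. So each element of $G=\operatorname{span}_{\mathbb C}\{g_j\}$ is a combination of $f_1,\dots,f_\rho$ whose unique coefficients vanish at infinity. These coefficients are polynomials only if they are zero. Hence $G$ meets $M_0=\sum_{l\le\rho}\mathbb C[w]f_l$ only in $0$, and
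$$N=\dim G\le\dim_{\mathbb C}M/M_0=\deg\det P$$
by the Smith normal form. ∎

The second step is a rank version of Hajós' lemma on multiple roots of sparse polynomials, see [7].

**Lemma 3.** *If $0\ne\Delta\in\mathbb C[x,y]$ is divisible by $p(x+y)$ with $\deg p=n$, then the coefficient matrix of $\Delta$ has rank at least $n+1$.*

*Proof.* Let $\sum_{j=1}^t\gamma_jx^{a_j}y^{\deg\Delta-a_j}$ be the homogeneous part of highest degree, with $\gamma_j\ne0$ and $a_1<\dots<a_t$. It is divisible by $(x+y)^n$. Setting $y=1$, applying $(x\,\mathrm d/\mathrm dx)^k$ and evaluating at $x=-1$ gives
$$\sum_j\gamma_j(-1)^{a_j}a_j^k=0,\qquad 0\le k<n.$$
Since Vandermonde matrices are nonsingular, $t>n$.

The coefficient of $x^{a_j}y^{\deg\Delta-a_l}$ in $\Delta$ is $\gamma_j$ for $j=l$. It is zero for $j>l$, because the total degree is then too large. This is a nonsingular triangular submatrix of size $t$. ∎

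**Theorem 4.** *Let $d\ge3$ and let $X$ be admissible. Put $r=\operatorname{rank}\mathcal L(X)$ and $r_i=\operatorname{rank}_i\mathcal L(X)$. Then, for all $i\ne k$,*
$$\operatorname{rank}_kX<r!\qquad\text{and}\qquad\operatorname{rank}_kX<(r_i+1)^{r_k}.$$

*Proof.* Let $X\ne0$. We have $\operatorname{rank}F\le r+1$ and $\operatorname{rank}_jF\le r_j+1$ for all $j$. By the reductions of Section 2, we may assume that $d=3$, $i=1$, $k=3$ and that $X$ is a polynomial.

Take any representation (3.3) and apply Lemma 2. Since the $f_l(x,w_0-x)$, $l\le\rho$, are independent, there are points $\tau_1,\dots,\tau_\rho$ such that
$$\Delta(x,y)=\det\big[f_l(x+\tau_j,\,y-\tau_j)\big]_{j,l=1}^\rho$$
satisfies $\Delta(0,w_0)\ne0$. The translations leave $x+y$ unchanged, so (3.4) gives
$$\Delta=\det P(x+y)\cdot\det\big[e_l(x+\tau_j,y-\tau_j)\big].$$
By Lemma 3, $\operatorname{rank}_3X<\operatorname{rank}\Delta$.

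First choose (3.3) with $T\le r+1$ and each $f_l$ a product of a polynomial in $x$ and a polynomial in $y$. The Leibniz formula gives $\operatorname{rank}\Delta\le\rho!\le r!$.

Next choose (3.3) with $T=\operatorname{rank}_3F\le r_3+1$ and $f_l\in U_1(F)\otimes\mathbb C[y]$. As a function of $x$, the polynomial $\Delta$ lies in the span of the products $\prod_{j=1}^\rho u_j(x+\tau_j)$, where each $u_j$ runs through a basis of $U_1(F)$. Thus $\operatorname{rank}\Delta\le(r_1+1)^\rho\le(r_1+1)^{r_3}$. ∎

In particular, $X=0$ is the only admissible tensor with a residual of rank one. In the terminology of [3], no admissible iterate can move along the rank-one residual manifold. More generally, by the Eckart-Young theorem, the error $\|\mathcal X-X\|$ is at least the $r!$-th singular value of each mode unfolding of $\mathcal X$.

**Remark 5.** Admissibility cannot be omitted. The exact solution has residual zero, and if $b_3,\dots,b_d$ are eigenvectors, then (1.1) is a matrix equation to which ADI applies. The additive structure of $\mathcal A$ is also essential. For the Stein equation $\mathcal X-(A_1\otimes\cdots\otimes A_d)\mathcal X=b$, the partial sums of the Neumann series have residuals of rank at most one for every $d$. Correspondingly, Lemma 3 fails for $p(xy)$.

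### 3.3. A fixed set of parameters

If $m$ parameters are repeated cyclically in (2.5), the rational functions that produce the $h_j$ have at most $2m$ distinct zeros and poles. For residuals built from such factors the bound becomes polynomial. We combine Lemma 2 with a Wronskian argument of the kind used in [5, 7].

**Theorem 6.** *Let $d\ge3$, $i\ne k$, and let $\chi$ be a rational method with $\operatorname{rank}_k\Phi\le r$. Assume that $U_i(\Phi)$ lies in the span of $r$ nonzero rational functions whose finite zeros and poles all belong to a set $\Sigma$ of $\nu$ points. Then*
$$\operatorname{rank}_k\chi\le\nu\binom{r^2}{2}.$$

*Proof.* Let $\chi\ne0$, and merge modes so that $d=3$, $i=1$, $k=3$. Expanding $\Phi$ in modes 1 and 3 gives
$$F=\Phi-1=\sum_{l=1}^Tu_l\otimes v_l\otimes c_l,\qquad T\le r^2+1,$$
where each $u_l$ is one of the given functions or the constant $1$. After projecting, we may assume $v_l\in U_2(F)$ and $c_l\in U_3(F)$. Apply (2.2) in modes 2 and 3, and multiply mode 1 by a common denominator $q(x)$ of the $u_l$ and of $U_1(\chi)$. Lemma 2 then applies with $f_l=q(x)u_l(x)v_l(y)$ and $\rho\le r^2$.

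Let $\partial=\partial_x-\partial_y$ and $W=\det[\partial^jf_l]$, where $0\le j<\rho$ and $1\le l\le\rho$. On the line $x+y=w_0$ this is the Wronskian of independent polynomials, so $W\ne0$. Since $\partial(x+y)=0$, (3.4) shows that $\det P(x+y)$ divides $W$.

Put $\pi(x)=\prod_{\sigma\in\Sigma}(x-\sigma)$. The function $u_l^{(n)}/u_l$ is bounded at infinity, and its poles lie in $\Sigma$ and have order at most $n$. Hence $\pi^j\partial^j(u_lv_l)/u_l$ is a polynomial of degree at most $j\nu$ in $x$. Therefore
$$\Omega=\det\big[\pi^j\partial^j(u_lv_l)/u_l\big]=\frac{\pi^{\binom\rho2}}{q^\rho u_1\cdots u_\rho}\,W$$
is a nonzero polynomial of degree at most $\nu\binom\rho2$ in $x$. As $\det P(x+y)$ is coprime to every nonzero polynomial in $x$ alone, it divides $\Omega$. The claim follows from (3.4). ∎

## 4. Methods with a residual of sublinear rank

Theorem 1 leaves open whether a dense core tensor can do better than linear growth. We show that it can.

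### 4.1. A truncated reciprocal

By (2.4), we need a function $\Phi$ of low rank that equals one on the hyperplane $\sum x_i=0$ and is small on the spectrum. We will take a polynomial of low degree in functions of high degree.

Let $Q$ be a polynomial in several variables with $Q(0)=1$ and total degree at most $D$, where $D\ge1$. Let $S$ consist of the terms of total degree less than $D$ in the Taylor series of $1/Q$, and put
$$\Psi=1-QS .\tag{4.1}$$
Then $\deg\Psi\le2D-1$, and $\Psi=1$ wherever $Q=0$. For $0<\delta\le\frac12$ and any point $u$ we claim
$$Q(\lambda u)\ne0\ \text{ for all }|\lambda|<1/\delta\quad\Longrightarrow\quad|\Psi(u)|\le(6\delta)^D .\tag{4.2}$$

Indeed, $Q(\lambda u)=\prod_{j=1}^D(1-\alpha_j\lambda)$ with $|\alpha_j|\le\delta$. The coefficients of $1/Q(\lambda u)=\sum_k\gamma_k\lambda^k$ thus satisfy $|\gamma_k|\le\binom{D+k-1}k\delta^k$. Since $S(u)=\sum_{k<D}\gamma_k$,
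$$|\Psi(u)|=\Big|Q(u)\sum_{k\ge D}\gamma_k\Big|\le\Big(\frac32\Big)^D(2\delta)^D\sum_{k\ge0}\binom{D+k-1}k2^{-k}=(6\delta)^D .$$

### 4.2. Cyclic ADI parameters

Let $\mu_1,\dots,\mu_m\in\mathbb C_+$. One cycle of (2.5) has the stability function
$$R=\frac pq,\qquad p(x)=\prod_{j=1}^m(1+\bar\mu_jx),\qquad q(x)=\prod_{j=1}^m(1-\mu_jx).$$
For $\operatorname{Re}x\ge0$ we have $p(x)\ne0$ and $|p(x)|\ge|q(x)|$. So for $|u|<1$ all zeros of $p-uq$ lie in the open left half-plane. Its coefficient $\ell(u)$ of $x^m$ is then nonzero, because the leading coefficients of $p$ and $q$ have the same modulus.

Let $C(u)$ be the companion matrix of $(p-uq)/\ell(u)$, and define
$$\tilde Q(u_1,\dots,u_d)=\prod_{i=1}^d\ell(u_i)^{m^{d-1}}\cdot\det\sum_{i=1}^dI\otimes\cdots\otimes C(u_i)\otimes\cdots\otimes I .\tag{4.3}$$
Only one column of $C(u)$ depends on $u$, and its entries are affine functions divided by $\ell(u)$. Hence at most $m^{d-1}$ columns of the Kronecker sum depend on $u_i$, and $\tilde Q$ is a polynomial of degree at most $m^{d-1}$ in each variable.

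The determinant is the product of all sums $\xi_1+\dots+\xi_d$ in which $\xi_i$ is a zero of $p-u_iq$. Consequently $\tilde Q$ has no zero with all $|u_i|<1$. Also, $\tilde Q(R(x_1),\dots,R(x_d))$ vanishes identically on $\sum x_i=0$, since $x_i$ is a zero of $p-R(x_i)q$.

Take $Q=\tilde Q/\tilde Q(0)$ and $D=dm^{d-1}$ in (4.1), and set
$$\Phi=\Psi(R(x_1),\dots,R(x_d)),\qquad N=m(2D-1).$$
The polynomial $(\Phi-1)\prod_iq(x_i)^{2D-1}$ has degree at most $N$ in each variable and vanishes on the hyperplane. It is therefore divisible by $\sum x_i$, and the quotient has degree less than $N$ in each variable. Extend the $\mu_j$ periodically. By Section 2.2 there is a unique tensor $\Gamma$ with
$$\chi=\frac{\Phi-1}{x_1+\dots+x_d}=\sum_{j_1,\dots,j_d=1}^N\Gamma_{j_1\dots j_d}\,\varphi_{j_1}(x_1)\cdots\varphi_{j_d}(x_d).\tag{4.4}$$
This gives the following procedure.

> **Algorithm 1.** Low rank solution of (1.1) from cyclic ADI steps
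>
> **Input:** stable $A_i$, vectors $b_i$, parameters $\mu_1,\dots,\mu_m\in\mathbb C_+$
> **Output:** $Z_1,\dots,Z_d$ and $\Gamma$ with $X=(Z_1\otimes\cdots\otimes Z_d)\Gamma\approx\mathcal X$
>
> 1. Set $D=dm^{d-1}$, $N=m(2D-1)$, and extend the $\mu_j$ periodically.
> 2. For $i=1,\dots,d$, run $N$ steps of (2.5) with $A_i,b_i$ to obtain $\mathfrak h_{ij}$ and $h_{ij}$.
> 3. Set $Z_i=[\mathfrak h_{i1},\dots,\mathfrak h_{iN}]$.
> 4. Compute $\Gamma$ from (4.1), (4.3) and (4.4).

**Theorem 7.** *The iterate of Algorithm 1 satisfies*
$$U_i(\mathcal L(X))\subset\operatorname{span}\{h_{i0},h_{i,m},h_{i,2m},\dots,h_{iN}\},\qquad\operatorname{rank}_i\mathcal L(X)\le2D\le2d\,N^{1-1/d}.$$
*If the $A_i$ are normal and $|R|\le\delta$ on their spectra, where $0<\delta\le\frac12$, then $\|\mathcal L(X)\|\le(6\delta)^D\|b\|$.*

*Proof.* By (4.4), $\mathcal L(X)=\Psi(R(A_1),\dots,R(A_d))b$. The rank statement follows from $R(A_i)^jb_i=h_{i,jm}$, $\deg\Psi\le2D-1$ and $N\ge m^d$. For the norm, diagonalize the $A_i$ unitarily and apply (4.2), using that $Q$ has no zero in the open unit polydisc. ∎

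Thus the residual involves only the ADI residual vectors at the ends of the cycles. For $d=2$ and one real parameter we get $Q=1-u_1u_2$ and $\Psi=u_1u_2$, which is an ordinary ADI step.

Now let the $A_i$ be real symmetric with spectra in $[-\kappa,-1]$. Zolotarev's parameters satisfy $|R|\le2\exp(-\pi^2m/(2\log4\kappa))$ on this interval [2, Sec. 3]. For $m\ge2\log4\kappa$ we may therefore take $6\delta=\exp(-\pi^2m/(4\log4\kappa))$. Since $mD\ge N/2$,
$$\|\mathcal L(X)\|\le\exp\Big(-\frac{\pi^2N}{8\log4\kappa}\Big)\|b\| .$$
For every $d$, this exponent is one eighth of that in the classical bound for $N$ ADI steps on a matrix equation. The core $\Gamma$ depends only on $d$ and the parameters. It has $N^d$ entries, however, and we do not propose Algorithm 1 as a competitive solver.

### 4.3. A single shift

The degree of $Q$ drops by a further factor of order $m$ if the construction is made homogeneous. Let the spectra lie in a disc $|x+a|\le\varrho$ with $0<\varrho<a$. Put
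$$y_d=x_d-(d-1)a,\qquad y_i=x_i+a,\qquad\xi_i=y_i/y_d\qquad(i<d).$$
Then $\sum x_i=y_d\,(1+\sum_{i<d}\xi_i)$. If all $x_i$ lie in the disc,
$$\sum_{i<d}|\xi_i|\le\theta:=\frac{(d-1)\varrho}{da-\varrho}<1 .$$

We use a cyclic resultant, a device that also appears in Purbhoo's approximation of amoebas [15]. Define $Q$ by
$$Q(\xi_1^m,\dots,\xi_{d-1}^m)=\prod_{\zeta_1^m=\dots=\zeta_{d-1}^m=1}(1+\zeta_1\xi_1+\dots+\zeta_{d-1}\xi_{d-1}).\tag{4.5}$$
The product is unchanged when any $\xi_i$ is multiplied by an $m$th root of unity, so it is indeed a polynomial in the $\xi_i^m$. It has $m^{d-1}$ factors, so $Q$ has total degree $D=m^{d-2}$. For $d=3$ and $m=2$, for example, $Q=(1-u_1-u_2)^2-4u_1u_2$.

**Theorem 8.** *Let $\Psi$ be given by (4.1) and (4.5). Then $\Phi=\Psi(\xi_1^m,\dots,\xi_{d-1}^m)$ is the residual function of a rational method $\chi$ with*
$$\operatorname{rank}_i\chi<2m^{d-1},\qquad\operatorname{rank}_i\Phi\le2m^{d-2}.$$
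*If $\theta^m\le\frac1{36}$, then $|\Phi|\le\theta^{m^{d-1}/2}$ whenever all $x_i$ lie in the disc.*

*Proof.* The function $\Phi-1=-QS$ contains the factor $1+\sum\xi_i$ from (4.5). Hence $\chi=(\Phi-1)/\sum x_i$ is $y_d^{-1}$ times a polynomial in $\xi$ of total degree less than $m(2D-1)$. Each $y_i$ thus occurs with fewer than $2mD$ different exponents in $\chi$, and with at most $2D$ different exponents in $\Phi$. This proves the rank bounds.

Let $u=(\xi_i^m)_{i<d}$ and $\lambda=\omega^m$ with $|\omega|<1/\theta$. Then $Q(\lambda u)$ is the product (4.5) at the point $\omega\xi$, and no factor vanishes. So (4.2) gives $|\Phi|\le(6\theta^m)^D\le\theta^{mD/2}$. ∎

For $d=3$, the rank bound for the iterate is quadratic in that for the residual. We show that no residual with monomial factors allows more. We use the following theorem of Lebl and Peters [14, Thm. 2.4].

Let $G\neq0$ be a real homogeneous polynomial in three variables that vanishes on $y_1+y_2+y_3=0$ and is not divisible by any $y_i$. Suppose that $G$ is not the sum of two nonzero polynomials that vanish on this plane and have no monomial in common. If $G$ has $t$ monomials, then $\deg G\le2t-5$.

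**Theorem 9.** *Let $d=3$ and $y_i=x_i+a_i$ with $a_1+a_2+a_3=0$. Let $\chi$ be a rational method such that each $U_i(\Phi)$ lies in the span of $r$ integer powers of $y_i$. Then $\operatorname{rank}_k\chi\le4(r+1)^2$ for every $k$.*

*Proof.* Let $k=3$. The exponents of the Laurent polynomial $\Phi-1$ lie in a set $E_1\times E_2\times E_3$ with $|E_i|\le r+1$. Consider the space of all Laurent polynomials with exponents in this set that vanish on the plane. It contains $\Phi-1$. Like every subspace of a coordinate space, it is spanned by its nonzero elements $G$ of minimal support. It is closed under conjugating coefficients and under taking homogeneous parts. So each such $G$ is homogeneous and can be scaled to be real.

Let $J=[c,c']$ be the smallest interval that contains the $y_3$-exponents of $G$. By homogeneity, $G$ has at most $(r+1)|J\cap E_3|$ monomials. Multiplication by a Laurent monomial turns $G$ into a polynomial that is divisible by no $y_i$, and its degree is at least $c'-c$. The support is minimal, so the theorem of Lebl and Peters applies and gives
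$$c'-c\le2(r+1)|J\cap E_3| .$$

The quotient $G/(y_1+y_2+y_3)$ is a Laurent polynomial with $y_3$-exponents in $[c,c'-1]$, and $\chi$ is a combination of such quotients. Hence $\operatorname{rank}_3\chi$ is at most the length of the union of the intervals $J$. A minimal subfamily with the same union covers no point three times. Summing over it bounds the length by $2(r+1)\cdot2|E_3|$. ∎

### 4.4. Residual rank and accuracy

Fix $\kappa>1$. We say that a rational method has *accuracy* $\varepsilon$ if its factors have no poles in $[-\kappa,-1]$ and $|\Phi|\le\varepsilon$ on $[-\kappa,-1]^d$. Then $\|\mathcal L(X)\|\le\varepsilon\|b\|$ for all real symmetric $A_i$ with spectra in this interval. For $d=2$, ADI reaches every accuracy with residual rank one.

**Theorem 10.** *Let $d\ge3$ and $\kappa>1$. There are $c,C,\varepsilon_0>0$, depending only on $d$ and $\kappa$, such that the following holds for $0<\varepsilon<\varepsilon_0$. Write $L=\log(1/\varepsilon)$ and $r=\max_i\operatorname{rank}_i\Phi$. A rational method of accuracy $\varepsilon$ satisfies*

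1. *$r\ge c\log L/\log\log L$ in all cases;*
2. *$r\ge c\,(L/\nu)^{1/4}$ if $U_1(\Phi)$ has a basis whose finite zeros and poles lie in a set of $\nu\ge1$ points;*
3. *$r\ge c\,L^{1/2}$ if $d=3$ and every $U_i(\Phi)$ is spanned by integer powers of $y_i$, with $y_i$ as in Theorem 9;*
4. *$r\ge c\,L$ if it is a Runge-Kutta method with nonzero weights whose stage functions are linearly independent in every mode.*

*Moreover, there is a rational method of accuracy $\varepsilon$ with $r\le C\,L^{(d-2)/(d-1)}$ and $\operatorname{rank}_i\chi\le C\,L$ for all $i$. For $d=3$ it belongs to the class in item 3.*

*Proof.* We first show that $N=\operatorname{rank}_k\chi\ge c'L$ for every $k$, with $c'>0$ depending only on $d$ and $\kappa$. As $\varepsilon<1$, we have $N\ge1$. Let $\lambda_j=-1-j(\kappa-1)/N$ for $0\le j\le N$. Evaluate $\chi$ with $x_k=\lambda_j$, one other variable equal to $\lambda_l$, and the rest equal to $-1$. This gives a singular matrix of size $N+1$.

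The sums $s_{jl}=\lambda_j+\lambda_l-(d-2)$ satisfy $1\le|s_{jl}|\le d\kappa$. By (2.4), the singular matrix differs entrywise by at most $\varepsilon$ from the Cauchy matrix $K=[-1/s_{jl}]$. Therefore $1\le(N+1)\,\varepsilon\,\|K^{-1}\|_2$. The classical formula for the inverse of a Cauchy matrix gives
$$|(K^{-1})_{lj}|=\frac{\prod_n|s_{jn}s_{nl}|}{|s_{jl}|\prod_{n\ne j}|\lambda_j-\lambda_n|\prod_{n\ne l}|\lambda_l-\lambda_n|}\le(d\kappa)^{2N+1}\Big(\frac{2e}{\kappa-1}\Big)^{2N},$$
where we used $j!\,(N-j)!\ge N!/2^N\ge(N/2e)^N$. Hence $N\ge c'L$.

Items 1 to 4 now follow from four upper bounds on $N$:

- $N<(r+1)^r$ by Theorem 4;
- $N\le\nu r^4/2$ by Theorem 6, with $k\ne1$;
- $N\le4(r+1)^2$ by Theorem 9;
- $N\le s\le r$ by Theorem 1.

For the last statement, apply Theorem 8 with $a=(\kappa+1)/2$, $\varrho=(\kappa-1)/2$, and the least $m$ such that $\theta^m\le\frac1{36}$ and $\theta^{m^{d-1}/2}\le\varepsilon$. Then $m=O(L^{1/(d-1)})$. The resulting $\Phi$ is a homogeneous Laurent polynomial in the $y_i$, so its mode spaces are spanned by powers of the $y_i$. ∎

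## 5. Conclusion

The quadrature framework of [3] can be set up for tensors of any order, but a residual of bounded rank is special to matrices. For $d\ge3$ and admissible iterates, appending independent directions makes the residual rank at least the number of steps. For any admissible iterate, a bounded residual rank implies a bounded rank of the iterate. Dense core tensors reduce the growth to a sublinear one. For $d=3$ on a fixed spectral interval, multilinear residual ranks of order $\sqrt{\log(1/\varepsilon)}$ suffice, and this is optimal for the monomial residuals of Theorem 9.

For unrestricted rational methods there remains a gap between item 1 of Theorem 10 and the construction in Theorem 8. In particular, we do not know whether the bounds of Theorem 4 can be replaced by polynomial ones. All lower bounds concern exact ranks and do not exclude residuals that are close to tensors of low rank.
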